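# Budgeted Traveling Salesman below 3/2 via Necklace Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the budgeted (or multi-criteria) traveling salesman problem, the edges of an undirected graph carry $d$ nonnegative costs, and one tour has to be cheap in all of them. For every fixed $d$ we give a randomized polynomial-time algorithm with the following guarantee: if some tour meets $d$ given budgets, it finds a tour within a factor $3/2-10^{-36}$ of each budget. This holds for closed walks and for $s$–$t$ walks through prescribed terminals, and hence for Hamiltonian cycles and paths when all costs are metrics. The best published ratios we know of are $2+\varepsilon$ in general and $2$ for $d=2$.

More generally, any guarantee for maximum-entropy rounding that holds on the whole subtour polytope extends to a fixed number of budgets, with an arbitrarily small loss. The proof combines a decomposition into pieces of small diameter, a variance bound for the cost of parity correction, and a patching procedure for joins.

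## 1 Introduction

Suppose that an optimization problem can be solved, or approximated, for any one linear cost function. Given several cost functions and a budget for each, Lagrangian relaxation produces a few solutions whose *average* is good. The difficulty is to turn this average into one solution. Berger, Bonifaci, Grandoni and Schäfer [3] did this for matchings and matroid intersections with one budget. They switch part of an alternating cycle, chosen by the gasoline puzzle, and discard an element where the switch creates a conflict. They asked whether patching extends to other problems and to several budgets.

We study both questions for the traveling salesman problem (TSP), where the matching to be patched is the parity correction of a spanning tree.

In the *$d$-budgeted TSP* we are given an undirected graph $G$, a set $V$ of terminals, two terminals $s,t$ (possibly equal), nonnegative rational edge costs $c_1,\dots,c_d$, and budgets $B_1,\dots,B_d$. A *tour* is an $s$–$t$ walk that visits every terminal, and an edge is paid for each time it is used. The instance is *feasible* if some tour $F$ has $c_i(F)\le B_i$ for all $i$. A *randomized $\rho$-approximation* is an algorithm that, on every feasible instance, returns with probability at least $1/2$ a tour $F$ with
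$$c_i(F)\le \rho B_i\qquad (i=1,\dots,d).$$
If $G$ is complete, all vertices are terminals and every $c_i$ is a metric, then tours can be shortcut to Hamiltonian cycles or paths. This special case is the usual multi-criteria metric TSP.

**Our Contribution.** Let $\alpha\le 3/2$ be a guarantee for maximum-entropy rounding that holds for every point of the subtour polytope (see Section 2.2). For all fixed $d$ and $\varepsilon>0$, we give a polynomial-time randomized $(\alpha+\varepsilon)$-approximation for the $d$-budgeted TSP (Theorem 1). With the bound of Karlin, Klein and Oveis Gharan [14], the ratio is $3/2-10^{-36}$. The degree of the running time depends on $d$ and $\varepsilon$ and is very large.

The algorithm has three phases, each of which removes a different obstacle.

*Decomposition Phase:* The Lagrangian bound can be off by a factor of two. For example, let $V=\{s,t\}$ and let $G$ consist of two $s$–$t$ paths with total costs $(2,0)$ and $(0,2)$. The budgets $(1,1)$ are met on average, but every tour spends at least twice one of them, however cheap the individual edges are. We show that every tour can be split into pieces whose diameters have a small sum, and whose loose ends can be connected cheaply. A dynamic program searches over such decompositions and guesses the edges between the pieces exactly.

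*Sampling Phase:* In each piece we solve the subtour relaxation with budget constraints and sample a maximum-entropy tree. The analysis in [14] gains a tiny amount over $3/2$ in expectation. This alone does not give one tree that is good for two costs. We therefore look at the *optimal* cost of parity correction, which is a Lipschitz function of the tree and hence is concentrated. It follows that a typical tree is good for all nonnegative combinations of the costs at once. By duality, it has a fractional parity correction that is good for all budgets.

*Patching Phase:* We merge the joins in this fractional correction by switching parts of their alternating cycles. A necklace-splitting theorem takes the place of the gasoline puzzle. The switches create $O(d^2)$ parity defects, which we repair by adding edges. This is affordable because the diameter is small.

**Related Work.** For one metric, the ratio $3/2$ of Christofides [6] and Serdyukov [19] was first improved in [13]. The bound relative to the subtour relaxation is from [14], and its constant was improved in [12].

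Manthey and Ram [16] obtained ratio $2+\varepsilon$ for the multi-criteria metric TSP. For two criteria, Glaßer, Reitwießner and Witek [9] obtained ratio $2$ and, with randomization, the pair of ratios $(3/2+\varepsilon,2)$. Maximization and asymmetric variants are treated in [15]. Single-criterion ratios do not extend automatically to several criteria: under the Unique Games Conjecture, simultaneous Max-Cut is harder to approximate than Max-Cut [4].

Approximation schemes for matchings with several budgets appear in [5, 10]. The use of the Stromquist–Woodall theorem to patch alternating cycles is due to Grandoni, Ravi, Singh and Zenklusen [10].

Our decomposition builds on the reduction of path TSP to TSP by Traub, Vygen and Zenklusen [22]; see also [21]. From them we take the notion of an interface, and the idea of repeatedly guessing the edges in the sparse cuts of a laminar family. They use this to improve one objective in stages. We need one decomposition that serves all costs and also controls diameters.

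Our variance bound follows the martingale argument of Pemantle and Peres [18]. Weighted inequalities of this kind appear in [1].

**Organization of the Paper.** Section 2 collects the tools. Section 3 treats instances of small diameter. Section 4 gives the decomposition and proves the main theorem. Section 5 lists open problems.

## 2 Preliminaries

### 2.1 Walks and Joins

For a multiset $F$ of edges, let $c(F)=(c_1(F),\dots,c_d(F))$, and call $\ell(F)=\sum_i c_i(F)$ its *length*. We use the same notation for fractional edge vectors. Vector inequalities are coordinatewise, and $\mathbf 1$ is the all-ones vector.

We write $\operatorname{odd}(F)$ for the set of vertices of odd degree in $F$. An *$O$-join* is an edge set $J$ with $\operatorname{odd}(J)=O$. Linear functions can be optimized over $O$-joins in polynomial time. For nonnegative costs, the minimum equals the cost of a cheapest perfect matching on $O$ in the shortest-path metric [7].

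We first normalize the instance. Fix $0<\varepsilon\le 1/2$.

If $s=t$, attach a new terminal to $s$ by an edge of cost zero and use it as $t$. If $B_i=0$, delete the edges with $c_i>0$ and reset $B_i$ to $1$. Let $m$ be the number of edges, and put $M=\lceil 2m/\varepsilon\rceil$ and $N=M+2m$. Replace each $c_i(e)$ by $\lceil Mc_i(e)/B_i\rceil$.

No tour needs an edge more than twice, since dropping two of three or more copies preserves parity and connectivity. A feasible instance therefore has a tour of rounded cost at most $N\mathbf 1$. Conversely, a tour of rounded cost at most $\rho N\mathbf 1$ has original costs at most $(1+\varepsilon)\rho B_i$. From now on, $c$ denotes the rounded costs.

Let $\operatorname{dist}$ be the shortest-path metric of $\ell$; metrics may have zero distances. We may assume that any two terminals are at distance at most $dN$, as otherwise the instance is infeasible.

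Define a multigraph $H$ on $V$. For distinct $u,v\in V$ and $a\in\{0,\dots,dN\}^d$, it has an edge $uv$ of cost $a$ if $G$ has a $u$–$v$ walk of cost exactly $a$. A search over pairs (vertex, cost vector) constructs $H$ and these walks in polynomial time. Every edge $uv$ of $H$ has length at least $\operatorname{dist}(u,v)$. For each pair we fix an edge attaining equality and call it *direct*.

For $U\subseteq V$, let $\operatorname{diam}(U)$ and $\operatorname{mst}(U)$ be its diameter and the length of its minimum spanning tree with respect to $\operatorname{dist}$.

Take a tour of cost at most $N\mathbf 1$ and cut it at one visit of each terminal other than $s$ and $t$. This gives a Hamiltonian $s$–$t$ path $P$ in $H$ with
$$c(P)\le N\mathbf 1,\qquad \ell(P)\le dN. \tag{1}$$
The path $P$ is used only in the analysis. It suffices to find a cheap multiset $F$ of edges of $H$ such that $(V,F)$ is connected and $\operatorname{odd}(F)=\{s,t\}$. An Euler trail of $F$ then expands to a tour in $G$ of the same cost.

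### 2.2 Maximum-Entropy Trees

The *subtour polytope* of a multigraph on $U$ consists of the vectors $x\ge0$ that have value $2$ at every vertex and value at least $2$ across every nontrivial cut. A *weighted random tree* is a spanning tree drawn with probability proportional to the product of given positive edge weights.

Maximum-entropy rounding of a point $x$ of this polytope works as follows [2, 13, 14]. Split one vertex into two copies, and give each copy half of the value of every incident edge. The resulting vector lies in the spanning tree polytope. In polynomial time, compute weights on its support for which the weighted random tree has these marginals, up to factors $1\pm2^{-|U|}$. Sample the tree and identify the two copies. The result is a connected spanning multigraph $S$ on $U$, whose distribution does not depend on any costs.

Parallel edges are merged for this computation. The weight of a merged edge is then shared among them in proportion to $x$, so the sample is still a weighted random tree.

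**Lemma 1** ([14]). *There is a constant $\alpha<3/2-10^{-36}$ such that, for all sufficiently large $U$, every point $x$ of the subtour polytope and every metric $\kappa$ on $U$, the expected $\kappa$-cost of $S$ together with a cheapest perfect matching on $\operatorname{odd}(S)$ is at most $\alpha\,\kappa(x)$.*

Below, $\alpha\in[1,3/2]$ is any rational constant for which this conclusion holds.

We need a version for costs that are not metric. Let $\kappa\ge0$ be arbitrary on the support of $x$, and let $\tau_\kappa(S)$ be the minimum $\kappa$-cost of an $\operatorname{odd}(S)$-join in that support. Apply Lemma 1 to the shortest-path metric $\kappa'\le\kappa$ of the support, and subtract $\mathbb E\,\kappa'(S)$. This gives $\mathbb E\,\tau_\kappa(S)\le(\alpha-1+2^{-|U|})\kappa'(x)$, and hence
$$\mathbb E\,[\kappa(S)+\tau_\kappa(S)]\le(\alpha+2^{1-|U|})\,\kappa(x). \tag{2}$$

We also use the stochastic covering property of random trees.

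**Lemma 2** ([8, 18]). *Let $e$ be an edge whose probability of lying in a weighted random tree is strictly between $0$ and $1$. The distributions conditioned on containing $e$ and on avoiding $e$ can be coupled so that the two trees always differ by exchanging $e$ for one other edge.*

### 2.3 Necklace Splitting

**Lemma 3** (Stromquist and Woodall [20]). *Given $r$ finite non-atomic measures on an interval and $\theta\in[0,1]$, there is a union of at most $r$ subintervals that contains exactly a $\theta$-fraction of each measure.*

## 3 Instances of Small Diameter

In this section we obtain ratio $\alpha$ up to an additive error that depends on the diameter. We first patch joins, then bound the variance of their cost, and finally combine the two steps.

### 3.1 Patching Joins

**Lemma 4.** *Let $U\subseteq V$ and $h\ge\operatorname{diam}(U)$. Let $y=\sum_{j=0}^d p_j\chi^{J_j}$ be a given convex combination of $O$-joins of $H[U]$, all of whose edges have length at most $h$. For fixed $d$, one can find in polynomial time an $O$-join $J$ of $H[U]$ with $c(J)\le c(y)+8d^2h\,\mathbf 1$.*

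*Proof.* Consider first two such joins $J,J'$ and a number $\theta\in[0,1]$. We construct an $O$-join $J''$, again with edges of length at most $h$, such that
$$c(J'')\le(1-\theta)c(J)+\theta c(J')+8dh\,\mathbf 1. \tag{3}$$

All degrees in $J\triangle J'$ are even, so this set decomposes into cycles. List its edges cycle after cycle, each cycle in cyclic order, and identify them with consecutive unit intervals. For each $i$, define two measures by spreading $c_i(e)$ uniformly over the interval of $e$. One uses the edges of $J\setminus J'$, and the other those of $J'\setminus J$.

Lemma 3 gives at most $2d$ disjoint intervals that contain a $\theta$-fraction of all $2d$ measures. Let $Z$ be the set of edges whose open unit intervals lie inside one of them. At most $4d$ further edges are partly covered, so
$$c_i(Z\cap J)\ge\theta c_i(J\setminus J')-4dh,\qquad c_i(Z\cap J')\le\theta c_i(J'\setminus J).$$
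It follows that
$$c(J\triangle Z)\le(1-\theta)c(J)+\theta c(J')+4dh\,\mathbf 1.$$
The set $Z$ consists of at most $2d$ blocks of consecutive edges. We can therefore find a set of this form satisfying the last inequality by enumeration.

Each block consists of whole cycles and at most two paths. Hence $|\operatorname{odd}(Z)|\le 8d$. Pair up these vertices by a set $Y$ of at most $4d$ direct edges, each of length at most $h$. Then $J''=J\triangle Z\triangle Y$ is an $O$-join satisfying (3).

Now discard the joins with $p_j=0$ and merge the others one at a time, using $\theta=p_j/(p_0+\dots+p_j)$ when $J_j$ is added. There are at most $d$ merges, and none of them amplifies the earlier errors. ∎

### 3.2 Concentration

**Lemma 5.** *Let $S$ be a weighted random tree in a multigraph with edge lengths $0\le\ell(e)\le h$. Suppose that $|f(S')-f(S'')|\le\ell(S'\triangle S'')$ for all spanning trees $S',S''$. Then $\operatorname{Var} f(S)\le 4h\,\mathbb E\,\ell(S)$.*

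*Proof.* Reveal the edges in order of nonincreasing length, and consider the martingale of conditional expectations of $f(S)$. Given any history, the unrevealed part of $S$ is a weighted random tree of a minor.

Let $e$ be the next edge and $p$ its conditional probability. If $p\in\{0,1\}$, the martingale does not move. Otherwise, Lemma 2 couples the two outcomes so that they differ in $e$ and in one unrevealed edge, which is no longer than $e$. The two conditional expectations thus differ by at most $2\ell(e)$. The conditional variance of the step is at most
$$4p(1-p)\ell(e)^2\le 4h\,p\,\ell(e).$$
Take expectations and sum over the edges. ∎

### 3.3 Rounding with Several Budgets

A *closed tour of $U$* is a multiset $F$ of edges of $H[U]$ such that $(U,F)$ is connected and all degrees are even. By convention, a Hamiltonian cycle on one vertex is empty, and on two vertices it consists of two edges, which may be equal.

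**Lemma 6.** *Fix $d$ and $\xi\in(0,1]$ with $1/\xi$ an integer, and let $\eta=(\xi/2)^d\xi^2/256$. There is a randomized polynomial-time algorithm that, given $U\subseteq V$ and $b\in\mathbb Z_{\ge0}^d$, returns a closed tour of $U$ or nothing. If $H[U]$ has a Hamiltonian cycle of cost at most $b$, then with probability at least $1/2$ it returns a closed tour $F$ with*
$$c(F)\le\alpha b+\big(6\xi\|b\|_1+2\eta^{-2}\operatorname{diam}(U)\big)\mathbf 1 .$$

*Proof.* Put $L=\|b\|_1$ and $D=\operatorname{diam}(U)$, and assume that the Hamiltonian cycle exists.

If $|U|$ is bounded by a constant, we find the cycle by enumeration. We may thus assume that (2) applies and that $2^{2-|U|}\le\xi$. If $D\ge\eta^2L$, we return a doubled minimum spanning tree of direct edges, whose length is at most $2L\le2\eta^{-2}D$.

So assume $D<\eta^2L$, and put $h=\eta L\ge D$. The Hamiltonian cycle has at most $1/\eta$ edges longer than $h$. Replacing them by direct edges increases each cost by at most $D/\eta\le h$. Hence linear programming finds a point $x$ of the subtour polytope of $H[U]$ that is supported on edges of length at most $h$ and satisfies
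$$c(x)\le b+h\mathbf 1 .$$
In particular, $\ell(x)\le L+dh\le2L$.

Sample $S$ from $x$ as in Section 2.2. For $\lambda\in[0,1]^d$, define
$$g_\lambda(S)=\lambda\cdot c(S)+\min_J\ \lambda\cdot c(J),$$
where $J$ ranges over the $\operatorname{odd}(S)$-joins in the support of $x$. By (2),
$$\mathbb E\,g_\lambda(S)\le\alpha\,\lambda\cdot c(x)+\xi L .$$

Regard $g_\lambda$ as a function of the sampled tree, before the two copies of the split vertex are identified. A join for $S'$ becomes a join for $S''$ when we add $S'\triangle S''$ modulo two. Since $\lambda\cdot c(e)\le\ell(e)$ for every edge, we get
$$|g_\lambda(S')-g_\lambda(S'')|\le2\ell(S'\triangle S'').$$
Also $\mathbb E\,\ell(S)\le2\ell(x)\le4L$. Lemma 5, applied to $g_\lambda/2$, gives $\operatorname{Var}g_\lambda(S)\le64\eta L^2$.

The grid $\{0,\xi,2\xi,\dots,1\}^d$ has at most $(2/\xi)^d$ points. By Chebyshev's inequality and a union bound, with probability at least $1-(2/\xi)^d\cdot64\eta/\xi^2=3/4$, every grid point satisfies
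$$g_\lambda(S)\le\alpha\,\lambda\cdot c(x)+2\xi L .$$
Assume that this event occurs. The function $g_\lambda(S)$ is nondecreasing in $\lambda$. Rounding $\lambda$ up to the grid increases $\alpha\,\lambda\cdot c(x)$ by at most $\alpha\xi\ell(x)\le3\xi L$. Thus
$$g_\lambda(S)\le\alpha\,\lambda\cdot c(x)+5\xi L\qquad\text{for all }\lambda\in[0,1]^d. \tag{4}$$

Apply the minimax theorem to (4), with $\lambda$ ranging over probability vectors. It yields a convex combination $y$ of $\operatorname{odd}(S)$-joins in the support of $x$ such that
$$c(S)+c(y)\le\alpha\,c(x)+5\xi L\,\mathbf 1 .$$
Since we can optimize over joins, we can find such a $y$ and an explicit convex decomposition in polynomial time [11]. Carathéodory's theorem, applied to the cost vectors, reduces the decomposition to at most $d+1$ joins without changing $c(y)$. If either linear program is infeasible, we return nothing.

Let $J$ be the join given by Lemma 4, and return the multiset union $F$ of $S$ and $J$. It is a closed tour of $U$, and
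$$c(F)\le\alpha b+\big((\alpha+8d^2)h+5\xi L\big)\mathbf 1\le\alpha b+6\xi L\,\mathbf 1,$$
because $(2+8d^2)\eta\le\xi$. ∎

## 4 General Instances

We now split $V$ into pieces to which Lemma 6 can be applied. Section 4.1 shows that a suitable decomposition exists. Section 4.2 shows how to search for it without knowing $P$.

### 4.1 Decomposing a Tour

For a nonempty set $W\subseteq V$, the induced graph $P[W]$ is a union of disjoint paths, some of which may be single vertices. We call them the *segments* of $W$. Let $I(W)$ be the set of their endpoints, and define
$$L(W)=\ell(P[W]),\qquad \sigma(W)=\operatorname{mst}(I(W))+\operatorname{diam}(W).$$
The first term of $\sigma(W)$ will pay for connecting the segments and correcting parities. The second will pay for the error in Lemma 6.

A *ball* is a set $\{u\in V:\operatorname{dist}(u,v)\le r\}$ with $v\in V$. We call $W$ *$k$-simple* if it is a Boolean combination of at most $k$ balls and has at most $k$ segments.

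Fix $W$ and write $I=I(W)$. For $r\ge0$, an *$r$-cluster* is a component of the graph on $I$ that joins two vertices when their distance is at most $2r$. Its *region* is
$$A(Q,r)=\{v\in W:\operatorname{dist}(v,Q)\le r\},$$
where $Q$ denotes the cluster. For fixed $r$ the regions are disjoint, by the triangle inequality. As $r$ increases, they grow and merge. All regions together therefore form a laminar family. Each region meets $I$, and each is the intersection of $W$ with a union of at most $|I|$ balls.

For a region $A$, let $\partial A$ be the set of edges of $P[W]$ with exactly one end in $A$. We call $W$ *irreducible* if $\partial A\neq\emptyset$ for every region $A\ne W$. Given an integer $K\ge1$, we call a region *light* if $|\partial A|\le K$. Let $X(W)$ be the union of $\partial A$ over all light regions.

**Lemma 7.** *If $W$ is irreducible, then*
$$\sigma(W)\le8L(W)\qquad\text{and}\qquad\sigma(W)\le8\,\ell(X(W))+8L(W)/K .$$

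*Proof.* Let $\nu(r)$ be the number of $r$-clusters, and let $p(r)$ be the number of those whose region differs from $W$. Put $r^*=\max_{v\in W}\operatorname{dist}(v,I)$. Kruskal's algorithm and the triangle inequality give
$$\operatorname{mst}(I)=2\int_0^\infty(\nu(r)-1)\,dr,\qquad \operatorname{diam}(W)\le\operatorname{mst}(I)+2r^* .$$
If $\nu(r)\ge2$, then $p(r)=\nu(r)$. If $\nu(r)=1$ and $r<r^*$, then $p(r)=1$. Consequently,
$$\sigma(W)\le4\int_0^\infty(\nu(r)-1)\,dr+2r^*\le4\int_0^\infty p(r)\,dr. \tag{5}$$

Consider an edge $e=uv$ of $P[W]$, and let $a\in I$ be nearest to $u$. Suppose that $u\in A(Q,r)$ and $v\notin A(Q,r)$. Then $r\ge\operatorname{dist}(u,a)$. Since the regions for this $r$ are disjoint, $a\in Q$. Hence
$$\operatorname{dist}(u,a)\le r<\operatorname{dist}(v,a)\le\operatorname{dist}(u,a)+\ell(e).$$
So $r$ lies in an interval of length $\ell(e)$, and $r$ determines $Q$. The same holds with $u$ and $v$ exchanged. Therefore
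$$\int_0^\infty\big|\{Q\text{ an $r$-cluster}: e\in\partial A(Q,r)\}\big|\,dr\le2\ell(e). \tag{6}$$

Every region counted by $p(r)$ is crossed by an edge of $P[W]$. Summing (6) over these edges gives $\int p\le2L(W)$, and (5) yields the first claim.

A light region counted by $p(r)$ is crossed by an edge of $X(W)$. The light regions thus contribute at most $2\ell(X(W))$ to $\int p$. Every other region is crossed by more than $K$ edges, so these contribute at most $2L(W)/K$. Now (5) yields the second claim. ∎

A *decomposition* is a binary tree of nonempty sets with root $V$, in which every internal node is the disjoint union of its two children.

**Lemma 8.** *For every $\delta>0$ there is a computable $k=k(\delta)$ for which there exists a decomposition into $k$-simple sets whose leaves $U$ satisfy*
$$\sum_U\sigma(U)\le\delta\,\ell(P).$$

*Proof.* Let $K=\lceil24/\delta\rceil$. Initially only $V$ is *active*; it is $1$-simple. We perform $\lceil K\ln K\rceil$ rounds, each consisting of two steps.

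*Step 1.* While an active set $W$ has a region $A\ne W$ with $\partial A=\emptyset$, split it into the active sets $A$ and $W\setminus A$. Both have fewer segments than $W$. The step ends with all active sets irreducible, and it does not change the sum of $L(W)$ over the active sets.

*Step 2.* Process each set $W$ that is active after Step 1.

If $\ell(X(W))\le L(W)/K$, make $W$ a leaf. By Lemma 7, $\sigma(W)\le16L(W)/K$.

Otherwise, consider the laminar family formed by $W$ and its light regions. Working from the top down, take a member $A$ with maximal proper members $A_1,\dots,A_q$ inside it. Split these off one at a time, omitting any split with an empty side. The remainder $A\setminus(A_1\cup\dots\cup A_q)$, if nonempty, is active in the next round. The remainders partition $W$, and no edge of $X(W)$ lies inside one of them. Their values of $L$ thus sum to at most $(1-1/K)L(W)$.

After the last round, perform Step 1 once more and make all active sets leaves. For these leaves, the values of $L$ sum to at most
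$$(1-1/K)^{\lceil K\ln K\rceil}\,\ell(P)\le\ell(P)/K .$$
By Lemma 7, their values of $\sigma$ sum to at most $8\ell(P)/K$. The leaves created in Step 2 are disjoint, so they contribute at most $16\ell(P)/K$. The total is at most $\delta\ell(P)$.

It remains to bound the complexity of the sets. Suppose that a set is $j$-simple at the start of a round.

- Along any branch, Step 1 makes fewer than $j$ splits. Each uses at most $2j$ new balls and does not increase the number of segments.
- In Step 2 we have $q\le|I(W)|\le2j$, since the $A_i$ are disjoint and meet $I(W)$. Every set created is thus a Boolean combination of $W$ and at most $2j+1$ light regions, which uses at most $2j(2j+1)$ further balls. Deleting the edges that cross these regions cuts $P[W]$ into at most $j+(2j+1)K$ paths. Each of them lies inside or outside the new set.

All sets created in the round are therefore $9Kj^2$-simple. The number of rounds depends only on $\delta$, and hence so does $k$. ∎

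### 4.2 Assembling the Pieces

We first check that each piece has a cheap Hamiltonian cycle, as Lemma 6 requires.

**Lemma 9.** *For every nonempty $U\subseteq V$, the graph $H[U]$ has a Hamiltonian cycle of cost at most*
$$b_U:=c(P[U])+2\operatorname{mst}(I(U))\,\mathbf 1 .$$
*Moreover, $b_U\in\{0,\dots,3dN\}^d$.*

*Proof.* The case $|U|=1$ is trivial. Otherwise, represent each segment by an edge between its endpoints, or by a loop if it is a single vertex. Add a minimum spanning tree of $I(U)$. Then add a second copy of those tree edges that are needed to make all degrees even.

An Euler circuit of this multigraph traverses every segment once. Replace each walk in the tree between consecutive segments by a direct edge. The result is a Hamiltonian cycle, and the new edges have total length at most $2\operatorname{mst}(I(U))$.

The last claim follows from (1), since $\operatorname{mst}(I(U))\le\ell(P)$. ∎

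**Theorem 1.** *Let $\alpha\in[1,3/2]$ be a constant for which the conclusion of Lemma 1 holds. For all fixed $d$ and $\varepsilon>0$, the $d$-budgeted TSP has a polynomial-time randomized $(\alpha+\varepsilon)$-approximation. In particular, for every fixed $d$ it has a polynomial-time randomized $(3/2-10^{-36})$-approximation.*

*Proof.* We may assume that $\alpha$ and $\varepsilon\le1/2$ are rational. Normalize the instance as in Section 2.1. Let $\xi=1/\lceil12d/\varepsilon\rceil$, take $\eta$ from Lemma 6, and put
$$C=5+2\eta^{-2},\qquad\delta=\frac{\varepsilon}{2dC}.$$
Let $k=k(\delta)$ be given by Lemma 8.

*States.* A state is a tuple $(W,I,T,\mathcal C)$, where

- $W$ is a nonempty Boolean combination of at most $k$ balls;
- $I\subseteq W$ and $1\le|I|\le2k$;
- $T\subseteq I$ has even size;
- $\mathcal C$ is a partition of $I$.

There are at most $|V|^2$ nonempty balls, so the states can be enumerated in polynomial time.

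A *solution* of a state is a multiset $F$ of edges of $H[W]$ such that $\operatorname{odd}(F)=T$, every component of $(W,F)$ meets $I$, and every class of $\mathcal C$ lies within one component.

*The algorithm.* Process the states in order of increasing $|W|$. For each state and each vector in $\{0,\dots,2N\}^d$, store one solution of that cost if either of the following rules produces one.

(a) For each $b\in\{0,\dots,3dN\}^d$, run the algorithm of Lemma 6 on $(W,b)$ independently $\lceil\log_2|V|\rceil+1$ times. To each closed tour returned, add the $T$-join contained in a minimum spanning tree of $I$, using direct edges. The result is connected, so it is a solution.

(b) Take two states $(W_j,I_j,T_j,\mathcal C_j)$, $j=1,2$, such that $W$ is the disjoint union of $W_1$ and $W_2$, and $I\subseteq I_1\cup I_2$. Take a set $Y$ of at most $2k$ edges between $I_1$ and $I_2$ with $T=T_1\triangle T_2\triangle\operatorname{odd}(Y)$. Form the graph on $I_1\cup I_2$ consisting of $Y$ and a clique on every class of $\mathcal C_1$ and $\mathcal C_2$. Check that each of its components meets $I$ and that each class of $\mathcal C$ lies within one component. If so, combine $Y$ with every pair of stored solutions of the two states. These conditions ensure that each combination is a solution.

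Both rules take polynomial time. Among the stored solutions of the state $(V,\{s,t\},\{s,t\},\{\{s,t\}\})$, we output one whose largest cost is smallest. It is connected, and its odd vertices are $s$ and $t$.

*Analysis.* Assume that the instance is feasible, and fix the decomposition of Lemma 8. To each of its sets $W$, associate the state with $I=I(W)$ and $T=\operatorname{odd}(P[W])$, in which $\mathcal C$ groups the endpoints by segment. The root receives the output state.

For an internal node $W$ with children $W_1,W_2$, let $Y_W$ be the set of edges of $P$ between the children. At most two edges of $P$ leave each segment of $W_1$, so $|Y_W|\le2k$. The edges of $Y_W$ join endpoints of segments, and they assemble the segments of the children into those of $W$. The three associated states and $Y_W$ therefore satisfy the conditions of rule (b).

For a leaf $U$, define
$$z(U)=\alpha b_U+\big(6\xi\|b_U\|_1+2\eta^{-2}\operatorname{diam}(U)+\operatorname{mst}(I(U))\big)\mathbf 1 .$$
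By Lemmas 6 and 9, rule (a) produces a solution of cost at most $z(U)$ for the associated state, except with probability at most $1/(2|V|)$. There are at most $|V|$ leaves, so with probability at least $1/2$ this succeeds for all of them. Assume that it does.

We have $\|b_U\|_1=L(U)+2d\operatorname{mst}(I(U))$. Since $2\alpha\le3$ and $12d\xi\le1$, it follows that
$$z(U)\le\alpha\,c(P[U])+\big(6\xi L(U)+C\sigma(U)\big)\mathbf 1 .$$
For an internal node, define $z(W)=z(W_1)+z(W_2)+c(Y_W)$. Each edge of $P$ lies either inside one leaf or in exactly one set $Y_W$. Using $\alpha\ge1$, Lemma 8 and (1), we obtain
$$z(V)\le\alpha\,c(P)+(6\xi+C\delta)\,\ell(P)\,\mathbf 1\le(\alpha+\varepsilon)N\mathbf 1 .$$

In particular, $z(W)\le z(V)\le2N\mathbf 1$ for every node, so solutions of these costs fit in the tables. By induction from the leaves, the table of the state associated with $W$ contains a solution of cost at most $z(W)$. The output thus has rounded cost at most $(\alpha+\varepsilon)N\mathbf 1$. Its original costs are at most
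$$(1+\varepsilon)(\alpha+\varepsilon)B_i\le(\alpha+3\varepsilon)B_i .$$
Replacing $\varepsilon$ by $\varepsilon/3$ proves the first claim. The second follows because the inequality $\alpha<3/2-10^{-36}$ in Lemma 1 is strict. ∎

The standard grid argument of [17] turns this into an approximation of the whole Pareto curve.

**Corollary 1.** *For every fixed $d$, a randomized polynomial-time algorithm computes a set of tours with the following property, with probability at least $1/2$. For every tour $F^*$, the set contains a tour $F$ with $c_i(F)\le(3/2-10^{-36})\,c_i(F^*)$ for all original costs $c_i$.*

*Proof.* It suffices to consider tours $F^*$ that use each edge at most twice. Then $c_i(F^*)$ is zero, or lies between the least positive $c_i$-cost of an edge and twice the total $c_i$-cost of all edges. Let each budget range over zero and the powers of $1+\varepsilon$ that cover this interval. Run the algorithm of Theorem 1 on each of these polynomially many budget vectors, repeating it often enough for a union bound. Choose $\varepsilon$ so that $(1+\varepsilon)(\alpha+\varepsilon)\le3/2-10^{-36}$. ∎

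## 5 Conclusions and Open Problems

We have shown that a fixed number of budgets costs only an arbitrarily small amount in the guarantee of maximum-entropy rounding. Any improvement of the constant in Lemma 1 improves Theorem 1 accordingly.

Three questions remain. First, our algorithm is randomized, and we do not know how to find a tree satisfying (4) deterministically.

Second, Section 4 uses Lemma 6 only as a subroutine, but the proof of that lemma depends on the distribution of the tree. Does *every* $\rho$-approximation for metric TSP yield a $(\rho+\varepsilon)$-approximation with $d$ budgets? Our decomposition leaves only instances of small diameter to consider.

Third, the degree of our running time grows rapidly with $d$. Can a ratio below $3/2$ be achieved in time $f(d)$ times a polynomial of fixed degree?

## References

[1] R. Adamczak and B. Polaczyk. Concentration inequalities for some negatively dependent binary random variables. *ALEA*, 20, 2023.

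[2] A. Asadpour, M. X. Goemans, A. Mądry, S. Oveis Gharan, and A. Saberi. An $O(\log n/\log\log n)$-approximation algorithm for the asymmetric traveling salesman probl. *Operations Research*, 65(4), 2017.

[3] A. Berger, V. Bonifaci, F. Grandoni, and G. Schäfer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. *Mathematical Programming*, 128, 2011.

[4] A. Bhangale and S. Khot. Simultaneous Max-Cut is harder to approximate than Max-Cut. In *CCC*, 2020.

[5] C. Chekuri, J. Vondrák, and R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. In *SODA*, 2011.

[6] N. Christofides. Worst-case analysis of a new heuristic for the travelling salesman problem. Report 388, Carnegie Mellon University, 1976.

[7] J. Edmonds and E. L. Johnson. Matching, Euler tours and the Chinese postman. *Mathematical Programming*, 5, 1973.

[8] T. Feder and M. Mihail. Balanced matroids. In *STOC*, 1992.

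[9] C. Glaßer, C. Reitwießner, and M. Witek. Improved and derandomized approximations for two-criteria metric traveling salesman. ECCC Report TR09-076, 2009.

[10] F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Mathematical Programming*, 146, 2014.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] L. Gurvits, N. Klein, and J. Leake. From trees to polynomials and back again: new capacity bounds with applications to TSP. In *ICALP*, 2024.

[13] A. R. Karlin, N. Klein, and S. Oveis Gharan. A (slightly) improved approximation algorithm for metric TSP. In *STOC*, 2021.

[14] A. R. Karlin, N. Klein, and S. Oveis Gharan. A (slightly) improved bound on the integrality gap of the subtour LP for TSP. In *FOCS*, 2022.

[15] B. Manthey. On approximating multicriteria TSP. *ACM Transactions on Algorithms*, 8(2), 2012.

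[16] B. Manthey and L. S. Ram. Approximation algorithms for multi-criteria traveling salesman problems. *Algorithmica*, 53(1), 2009.

[17] C. H. Papadimitriou and M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. In *FOCS*, 2000.

[18] R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combinatorics, Probability and Computing*, 23(1), 2014.

[19] A. I. Serdyukov. On some extremal walks in graphs (in Russian). *Upravlyaemye Sistemy*, 17, 1978.

[20] W. Stromquist and D. R. Woodall. Sets on which several measures agree. *Journal of Mathematical Analysis and Applications*, 108, 1985.

[21] V. Traub and J. Vygen. Approaching 3/2 for the $s$-$t$-path TSP. *Journal of the ACM*, 66(2), 2019.

[22] V. Traub, J. Vygen, and R. Zenklusen. Reducing path TSP to TSP. In *STOC*, 2020.
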